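\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cS{{\mathcal S}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cH{{\mathcal H}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bg{\mathbf{g}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\bp{\mathbf{p}}
\def\bo{\mathbf{o}}
\def\bd{\mathbf{d}}
\def\bpi{\boldsymbol\pi}
\def\bom{\boldsymbol\omega}
\def\bnu{\boldsymbol\nu}
\def\bze{\boldsymbol\zeta}
\def\GIA{{\tt FedGiA}}

\begin{document}
\title{The Price of Mixed Updates:\\ Tight Round Complexity of FedGiA}
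\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each round of the federated learning algorithm \GIA, $b$ of the $m$ clients take a gradient step and the others run an inexact alternating direction method of multipliers. We determine what these gradient steps cost. With the best tuning, \GIA\ needs $\Theta((\sqrt\kappa+\chi\kappa)\log(1/\epsilon))$ rounds at condition number $\kappa$. The price $\chi$ depends on $b$ and on the turnover $w$, the number of places in the gradient group that are refilled per round. For convex local losses, $\chi=b/m+(w/m)^{1/3}$ under arbitrary selection and $\chi=b/m+(w/m^2)^{1/3}$ under random selection. We also determine $\chi$ when only the average loss is convex, where the exponents $1/2$ and $1/5$ appear. The upper bounds need no change to the algorithm. The lower bounds hold for every penalty parameter and every number of local steps.
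\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{lients} in federated learning (FL) seldom have equal resources, so an algorithm must decide what to ask of the weak ones. The usual answer is to leave them idle. \GIA, proposed by Zhou and Li \cite{fedgia}, gives a different answer. The clients selected in a round run an inexact alternating direction method of multipliers (ADMM). The others take one gradient descent (GD) step and overwrite their multipliers, and the server averages all the results.

The theory in \cite{fedgia} does not depend on how the clients are divided, and the experiments there show little effect of the division on the number of rounds once several local steps are used. We ask whether the GD branch is really free. \emph{How many rounds does it cost to let $b$ clients use it, and does it matter whether they are the same clients in every round?}

\subsection{Related work}
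{\it ADMM-based learning.} For $m$ clients with $r$-Lipschitz gradients, the analysis of \GIA\ requires a penalty $\sigma\ge 6r/m$ \cite{fedgia}. Its descendant PISA \cite{pisa} also linearizes at the server's point and also uses penalties that dominate the smoothness constants. For convex local losses with a strongly convex average, Dai and Yan \cite{daiyan} prove that FedDyn and SCAFFOLD need $O((\kappa+m/s)\log(1/\epsilon))$ rounds with $s$ active clients. Square-root dependence on $\kappa$ under client sampling is known for Point-SAGA \cite{pointsaga} and for random gradient extrapolation \cite{lanzhou}. In these sampling methods, an unselected client keeps its state.

Fixed mixtures of proximal and gradient steps appear in three-operator splitting \cite{davisyin} and in consensus planning \cite{maggiar}. In \cite{davisyin}, the explicitly treated term limits the step size, which is the analogue of our term $b/m$. We know of no earlier bound that measures the cost of clients changing their roles.

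{\it Momentum-based learning.} Without GD clients and with a common scalar matrix $H_i$, \GIA\ turns out to be quasi-hyperbolic momentum \cite{qhm}. Such stationary methods are now well understood. The heavy-ball method does not accelerate \cite{gtd}, and the gradient correction needed for acceleration is identified in \cite{pt}. Constant momentum can also accelerate under quadratic growth \cite{aujol}. We therefore do not regard the rate $\sqrt\kappa$ for $b=0$ as new in itself.

These results do not cover $b\ge1$. Individual buffers are then overwritten, as in SAG \cite{sag}, and the iterates are no longer determined by the average loss.

\subsection{Our contributions}
We show that the best tuning of \GIA\ needs $\Theta(\sqrt\kappa+\chi\kappa)$ rounds per constant-factor reduction of the error, with $\chi$ given in Table~\ref{tab:chi}. All hidden constants are absolute.

\begin{table}[h]
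\renewcommand{\arraystretch}{2.2}
\caption{The price $\chi$ of $b$ GD clients out of $m$, with turnover $w$.}
\label{tab:chi}
\centering
\begin{tabular}{lll}\hline
Losses & Arbitrary selection & Random selection\\\hline
(C) every $f_i$ convex & $\dfrac bm+\Big(\dfrac wm\Big)^{1/3}$ & $\dfrac bm+\Big(\dfrac w{m^2}\Big)^{1/3}$\\
(N) only the average convex & $\Big(\dfrac bm\Big)^{1/2}+\Big(\dfrac wm\Big)^{1/3}$ & $\dfrac bm+\Big(\dfrac{b-w}m\Big)^{1/2}+\Big(\dfrac w{m^2}\Big)^{1/5}$\\[1ex]\hline
\end{tabular}
\end{table}

I) \GIA\ accelerates in the presence of GD clients (Theorem~\ref{thm:upper}). Every penalty allowed in \cite{fedgia} leads to $\Omega(\kappa)$ rounds. A smaller penalty gains a factor of order $\min\{\sqrt\kappa,1/\chi\}$, still with one gradient per client per round. The proof needs neither strong convexity nor a unique minimizer.

II) No tuning does better (Theorem~\ref{thm:lower}). The lower bound allows any penalty, any number of local steps, and matrices $H_i$ computed from the local losses.

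III) The results tell the server how to choose the GD group (Remark~\ref{rem:use}). With convex losses, redrawing the group in every round never improves the order of $\chi$, and it worsens the order when $b\ll\sqrt m$. With non-convex local losses, redrawing improves it when $m^{1/3}\ll b\ll m$.

\subsection{Organization and notation}
Section~\ref{sec:model} describes the problem and the selection models. Section~\ref{sec:alg} recalls \GIA\ and gives a closed form for one round. Section~\ref{sec:conv} states the results, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

We write $[m]:=\{1,\ldots,m\}$ and use $\|\cdot\|$ for the Euclidean norm. A bar denotes an average over clients, as in $\bar\bv:=\frac1m\sum_i\bv_i$. The superscript $t$ counts communication rounds. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

\section{FL with Two Groups of Clients}\label{sec:model}
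Client $i\in[m]$ holds a differentiable loss $f_i:\R^n\to\R$, and the task is to compute
\[
f^*:=\min_{\bx\in\R^n} f(\bx),\qquad f:=\frac1m\sum_{i=1}^m f_i .
\]
In round $t$, the clients in a set $\cS^t$ of size $b$ use GD and the others use ADMM. The fraction of ADMM clients, called $\alpha$ in \cite{fedgia}, is thus $1-b/m$.

\begin{definition}\label{def:sel}
Let $0\le w\le b\le m$. A selection rule with turnover $w$ starts from a set $\cS^{-1}$ of size $b$ and forms $\cS^t=\cK^t\cup\cN^t$, where
\[
\cK^t\subseteq\cS^{t-1},\quad|\cK^t|=b-w,\qquad\cN^t\subseteq[m]\setminus\cK^t,\quad|\cN^t|=w .
\]
Under \emph{arbitrary selection}, both sets may depend on the losses and on the past. Under \emph{random selection}, $\cK^t$ may do so, but $\cN^t$ is then drawn uniformly.
\end{definition}

The case $w=0$ describes a fixed set of weak devices. Random selection with $w=b$ draws a fresh group in every round, as in the experiments of \cite{fedgia}. Arbitrary selection with $w=b$ allows every sequence of groups of size $b$, as the theory of \cite{fedgia} does.

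\section{Algorithmic Structure}\label{sec:alg}
Algorithm~\ref{alg} is \GIA, indexed by rounds and started from zero multipliers.

\begin{algorithm}[h]
\caption{\GIA\ \cite{fedgia}}\label{alg}
Choose $\sigma>0$, an integer $k_0\ge1$, matrices $H_i\succeq0$ and a point $\bx^0$. Set $\bpi_i=0$ for all $i$.

\For{$t=0,1,2,\ldots$}{
Each client $i$ receives $\bx^t$ and computes $\bg_i^t=\nabla f_i(\bx^t)$.

\underline{\it ADMM branch:} each $i\notin\cS^t$ repeats $k_0$ times
\[
\bx_i\leftarrow\bx^t-(H_i/m+\sigma I)^{-1}(\bg_i^t/m+\bpi_i),\qquad \bpi_i\leftarrow\bpi_i+\sigma(\bx_i-\bx^t).
\]

\underline{\it GD branch:} each $i\in\cS^t$ sets $\bx_i\leftarrow\bx^t$ and $\bpi_i\leftarrow-\bg_i^t/m$.

\underline{\it Aggregation:} the server forms $\bx^{t+1}=\frac1m\sum_i(\bx_i+\bpi_i/\sigma)$.
}
\end{algorithm}

\subsection{One round in closed form}
Let $\bv_i^t$ be the value of $-m\bpi_i$ at the start of round $t$, and put
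\[
\gamma:=\frac1{m\sigma},\qquad \be_i^t:=\bg_i^t-\bv_i^t,\qquad A_i:=(I+\gamma H_i)^{-1}\gamma H_i .
\]

\begin{lemma}\label{lem:round}
The iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:round}
\bx^{t+1}=\bx^t-\frac\gamma m\sum_{i=1}^m(\bv_i^t+C_i^t\be_i^t),\qquad \bv_i^{t+1}=\bv_i^t+D_i^t\be_i^t .
\end{equation}
Here $C_i^t=D_i^t=I$ for $i\in\cS^t$. For $i\notin\cS^t$, we have $D_i^t=I-A_i^{k_0}$ and $C_i^t=D_i^t+(I-A_i)A_i^{k_0-1}$.
\end{lemma}

\subsection{The effect of mixed updates}
By \eqref{eq:round}, an ADMM client stores a moving average of its gradients. A small penalty makes the step $\gamma$ long and the average slow, and together these act as momentum. A GD client applies the same long step to its current gradient. A client that has just joined the GD group also discards its average in a single round. The first effect is governed by $b$ and the second by $w$.

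\section{Convergence Analysis}\label{sec:conv}
We work under the following two assumptions.

\begin{assumption}\label{ass:smooth}
Each $\nabla f_i$ is Lipschitz continuous with constant $r$.
\end{assumption}

\begin{assumption}\label{ass:qg}
The function $f$ is convex and has a nonempty set $X^*$ of minimizers. For some $\mu\in(0,r]$ and all $\bx$, it satisfies $f(\bx)-f^*\ge\frac\mu2{\rm dist}(\bx,X^*)^2$.
\end{assumption}

Assumption~\ref{ass:qg} holds if $f$ is $\mu$-strongly convex. \emph{Class (N)} consists of all problems satisfying both assumptions. \emph{Class (C)} is the subclass in which each $f_i$ is convex and bounded below. We set
\[
\kappa:=r/\mu,\qquad\Gamma:=\gamma r=r/(m\sigma).
\]
In what follows, a class and a selection model are fixed, and $\chi$ is the corresponding entry of Table~\ref{tab:chi}.

\subsection{Accelerated convergence}
\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg} with $k_0=1$, $H_i=2rI$ and $\sigma=r/(m\Gamma)$, where $\Gamma\ge2$ and $\Gamma\chi\le1/16$. For every problem in the class, every rule in the model and every $t\ge0$,
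\[
\E f(\bx^t)-f^*\le R\Big(1+\frac1N\Big)^{-t},\qquad N:=96\Gamma+\frac{64\kappa}\Gamma .
\]
Here $R:=2(f(\bx^0)-\underline f)+8\Gamma^2\max_i\|\nabla f_i(\bx^0)\|^2/r$, with $\underline f:=\frac1m\sum_i\inf f_i$ in class (C) and $\underline f:=f^*$ in class (N).
\end{theorem}

The main idea for class (C) is to read each $\bv_i^t$ as the slope of an affine lower bound on $f_i$. Aggregated lower bounds are familiar from estimate sequences \cite{nesterov}. They suit \GIA\ because both branches preserve them: the ADMM branch averages the bound with a tangent, and the GD branch replaces it by a tangent.

\subsection{Matching lower bounds}
A \emph{tuning} consists of $\sigma>0$, $k_0\ge1$ and a map $\cH$ that gives each client the matrix $H_i=\cH(f_i)\succeq0$. All three may depend on $m,b,w,n,r,\mu$. We require $\cH(-f_i)=\cH(f_i)$. This is no restriction in class (C), and it is used only for the term with exponent $1/5$. The definition covers $H_i=hI$ for any $h\ge0$, as well as the Gram and diagonal choices of \cite{fedgia} for least squares.

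\begin{definition}
For a tuning, a problem, a starting point and a selection rule, let
\[
\rho:=\limsup_{t\to\infty}\,(\E f(\bx^t)-f^*)^{1/t}.
\]
The round complexity $T$ of the tuning is the supremum of $1/(1-\rho)$ over the class, the starting points and the rules in the model. It is $\infty$ if $\rho\ge1$ occurs. The infimum of $T$ over all tunings is denoted by $T^*$.
\end{definition}

The number $1/(1-\rho)$ is within one of $1/\ln(1/\rho)$, the asymptotic number of rounds per unit of $\ln(1/\epsilon)$.

\begin{theorem}\label{thm:lower}
Let $b\ge1$. Every tuning has the following properties.
\begin{itemize}
\item[i)] If $\kappa\ge2$, then $T\ge\kappa/(4\Gamma)$.
\item[ii)] $T\gtrsim\sqrt\kappa+\chi\kappa$.
\end{itemize}
Both bounds already hold for one-dimensional quadratic losses, with selection rules that do not look at the iterates.
\end{theorem}

\begin{corollary}\label{cor:main}
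For all $\kappa\ge1$, $1\le b\le m$ and $0\le w\le b$, and in each of the four cases of Table~\ref{tab:chi},
\[
T^*=\Theta(\sqrt\kappa+\chi\kappa).
\]
This order is attained with $k_0=1$ and $H_i=2rI$.
\end{corollary}

\begin{remark}\label{rem:use}
We list some consequences.
\begin{itemize}
\item The condition $\sigma\ge6r/m$ of \cite{fedgia} means $\Gamma\le1/6$, so it forces $T\ge3\kappa/2$ for $\kappa\ge2$. If a constant fraction of the clients uses GD, then $T^*=\Theta(\kappa)$, the order of plain GD. Full acceleration is possible exactly when $\chi\lesssim\kappa^{-1/2}$.
\item Even one GD client limits the speedup $\kappa/T^*$. In class (C), as $\kappa\to\infty$, the speedup has order $m$ if that client is fixed, $m^{2/3}$ if it is random, and $m^{1/3}$ if it is arbitrary. In class (N), the three orders are $m^{1/2}$, $m^{2/5}$ and $m^{1/3}$.
\item In class (C), random turnover leaves the order of $\chi$ unchanged exactly when $w\lesssim b^3/m$.
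\item In class (N), a fixed group has $\chi$ of order $\sqrt{b/m}$, while a fresh random group has $\chi=b/m+(b/m^2)^{1/5}$. The latter is smaller when $m^{1/3}\ll b\ll m$.
\end{itemize}
\end{remark}

\begin{remark}
The lower bounds concern \GIA\ and not the learning problem itself. A server that runs Nesterov's method on the averaged gradient pays no such price. Under random selection, the bounds refer to the expected error. We make no claim about almost sure lower bounds.
\end{remark}

\section{Conclusion}\label{sec:end}
We determined the round complexity of \GIA\ up to absolute constants, as a function of the condition number, the number of GD clients and their turnover. Small penalties turn the multipliers into momentum, and the GD branch limits how small the penalty can be. Additional local steps and Gram matrices do not remove this limit in the worst case. It remains open whether the exponents for random selection are the same for almost sure rates, and whether time-varying penalties can improve them.

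\begin{thebibliography}{99}
\bibitem{fedgia} S. Zhou and G. Y. Li, ``FedGiA: An efficient hybrid algorithm for federated learning,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023. arXiv:2205.01438.
\bibitem{pisa} S. Zhou, O. Wang, Z. Luo, Y. Zhu, and G. Y. Li, ``Preconditioned inexact stochastic ADMM for deep models,'' arXiv:2502.10784, 2025.
\bibitem{daiyan} S. Dai and M. Yan, ``Federated optimization under averaged strong convexity assumption,'' arXiv:2611.39302, 2026.
\bibitem{pointsaga} A. Defazio, ``A simple practical accelerated method for finite sums,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{lanzhou} G. Lan and Y. Zhou, ``Random gradient extrapolation for distributed and stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{davisyin} D. Davis and W. Yin, ``A three-operator splitting scheme and its optimization applications,'' \emph{Set-Valued Var. Anal.}, vol. 25, 2017.
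\bibitem{maggiar} A. Maggiar, L. Dicker, and M. Mahoney, ``Consensus planning with primal, dual, and proximal agents,'' arXiv:2408.16462, 2024.
\bibitem{qhm} J. Ma and D. Yarats, ``Quasi-hyperbolic momentum and Adam for deep learning,'' in \emph{Proc. ICLR}, 2019.
\bibitem{gtd} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' \emph{Math. Program.}, 2025. arXiv:2307.11291.
\bibitem{pt} D. Pasechnyuk-Vilensky and M. Tak\'a\v c, ``Exact (non-)accelerations of heavy-ball discretizations,'' arXiv:2611.13584, 2026.
\bibitem{aujol} J.-F. Aujol, C. Dossal, H. Labarri\`ere, and A. Rondepierre, ``Heavy ball momentum for non-strongly convex optimization,'' arXiv:2403.06930, 2024.
\bibitem{sag} M. Schmidt, N. Le Roux, and F. Bach, ``Minimizing finite sums with the stochastic average gradient,'' \emph{Math. Program.}, vol. 162, 2017.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
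\bibitem{luskelton} J. Lu and R. E. Skelton, ``Mean-square small gain theorem for stochastic control: Discrete-time case,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\end{thebibliography}

\appendices
\section{Some Basics}
If $\phi$ is convex with an $r$-Lipschitz gradient, then \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:interp}
\phi(\bx)\le\phi(\by)+\langle\nabla\phi(\bx),\bx-\by\rangle-\tfrac1{2r}\|\nabla\phi(\bx)-\nabla\phi(\by)\|^2 .
\end{equation}
If also $\phi\ge0$, a gradient step of length $1/r$ shows that $\|\nabla\phi\|^2\le2r\phi$. For $s\in(0,1)$, convexity of the squared norm gives
\begin{equation}\label{eq:young}
\|\bx+\by\|^2\le\frac{\|\bx\|^2}{1-s}+\frac{\|\by\|^2}{s}.
\end{equation}

Put $q:=b/m$ and $m':=m-b+w$. Let $\theta:=w/m'$ under random selection with $w\ge1$, and let $\theta:=0$ otherwise. Then $\theta\le q$. If $m'\ge2$, $\theta=w/m'$, and $\cN$ is a uniform $w$-subset of a set $U$ of size $m'$, the variance formula for sampling without replacement reads
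\begin{equation}\label{eq:var}
\E\Big\|\sum_{i\in U}(1_{i\in\cN}-\theta)\by_i\Big\|^2=\theta\,\frac{m'-w}{m'-1}\Big(\sum_{i\in U}\|\by_i\|^2-\frac1{m'}\Big\|\sum_{i\in U}\by_i\Big\|^2\Big).
\end{equation}

Finally, multiplying all $f_i$, all $H_i$ and $\sigma$ by one positive number changes neither $\bx^t$ nor $\Gamma$. We may therefore normalize $r$.

\section{Proofs of All Theorems}
\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
We have $(H_i/m+\sigma I)^{-1}=m\gamma(I-A_i)$. With $\bv_i=-m\bpi_i$, one local ADMM step thus sets $\bx_i=\bx^t-\gamma(I-A_i)(\bg_i^t-\bv_i)$ and then multiplies $\bg_i^t-\bv_i$ by $A_i$. After $k_0$ steps,
\[
\bv_i^{t+1}=\bg_i^t-A_i^{k_0}\be_i^t,\qquad\bx_i=\bx^t-\gamma(I-A_i)A_i^{k_0-1}\be_i^t .
\]
The GD branch gives $\bv_i^{t+1}=\bg_i^t$ and $\bx_i=\bx^t$. In both branches the server receives $\bx_i-\gamma\bv_i^{t+1}$, which yields \eqref{eq:round}.
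\end{proof}

\subsection{Key lemmas}
In this subsection and the next, the hypotheses of Theorem~\ref{thm:upper} are in force and $r=1/2$. Hence
\[
H_i=I,\qquad\mu=\frac1{2\kappa},\qquad\gamma=2\Gamma\ge4,\qquad\gamma q\le\gamma\chi\le\frac18 .
\]
Put $a:=\gamma/(1+\gamma)$ and $\lambda:=a+\theta(\gamma-a)$. Then $\gamma(1-a)=a$ and $4/5\le a\le\lambda\le5/4$. An ADMM client has the scalar coefficients $D_i^t=1-a$ and $C_i^t=2(1-a)$. Define
\[
F^t:=f(\bx^t)-f^*,\qquad\bp^t:=\gamma\bar\bv^t,\qquad\bd^t:=\bx^t-\bx^{t-1},\qquad\bom_i^t:=\bg_i^{t-1}-\bv_i^t .
\]
In both branches, $\gamma(C_i^t-D_i^t)\be_i^t=(1-D_i^t)\be_i^t=\bom_i^{t+1}$. So \eqref{eq:round} gives
\begin{equation}\label{eq:d}
\bd^t=-\bp^t-\bar\bom^t\qquad(t\ge1).
\end{equation}
It also gives $\bp^{t+1}=\bp^t+a\bar\be^t+\frac{\gamma-a}m\sum_{i\in\cS^t}\be_i^t$. We split this as
\begin{equation}\label{eq:p}
\bp^{t+1}=\bp^t+\bnu^t+\bze_K^t+\bze_N^t,\qquad\bze_N^t:=\frac{\gamma-a}m\sum_{i\notin\cK^t}(1_{i\in\cN^t}-\theta)\be_i^t,
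\end{equation}
where the other two terms depend on the class:
\begin{align*}
\text{(C)}:&\quad\bnu^t:=\frac\gamma m\sum_{i\in\cK^t}\be_i^t+\frac\lambda m\sum_{i\notin\cK^t}\be_i^t,&&\bze_K^t:=0;\\
\text{(N)}:&\quad\bnu^t:=\lambda\bar\be^t,&&\bze_K^t:=\frac{\gamma-\lambda}m\sum_{i\in\cK^t}\be_i^t .
\end{align*}
In class (C), let $\bo^t:=0$. In class (N), let $\bo^0:=0$ and
\begin{equation}\label{eq:o}
\bo^{t+1}:=(1-\lambda/\gamma)\bo^t+\bze_K^t+\bze_N^t .
\end{equation}

\begin{lemma}\label{lem:model}
There are affine functions $\ell^t\le f$ with slopes $(\bp^t-\bo^t)/\gamma$ and $\ell^0\equiv\underline f$, determined by the rounds before $t$, whose gaps
\[
Q^t:=(f-\ell^t)(\bx^t),\qquad G^t:=(f-\ell^t)(\bx^{t-1})
\]
have the following properties.
\begin{itemize}
\item[a)] $0\le G^{t+1}\le aQ^t$ for $t\ge0$.
\item[b)] In class (C), $\frac1m\sum_i\|\be_i^t\|^2\le Q^t$.
\item[c)] For $t\ge1$,
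\[
Q^t\le G^t+\tfrac1\gamma\langle\bo^t,\bd^t\rangle+\tfrac1\lambda\big(\langle\bnu^t,\bd^t\rangle-\tfrac45\|\bnu^t-\lambda\bar\bom^t\|^2\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Class (C).} Set $\ell_i^0\equiv\inf f_i$ and
\[
\ell_i^{t+1}:=(1-D_i^t)\ell_i^t+D_i^t\big(f_i(\bx^t)+\langle\bg_i^t,\cdot-\bx^t\rangle\big).
\]
By induction, $\ell_i^t\le f_i$ and $\ell_i^t$ has slope $\bv_i^t$. Let $\ell^t$ be the average of these functions, and let $Q_i^t$ and $G_i^t$ be the values of $f_i-\ell_i^t$ at $\bx^t$ and $\bx^{t-1}$. Then $G_i^{t+1}=(1-D_i^t)Q_i^t$, which gives a).

The function $f_i-\ell_i^t$ is convex and nonnegative. Its gradients at $\bx^t$ and $\bx^{t-1}$ are $\be_i^t$ and $\bom_i^t$. Since $2r=1$, we obtain b), and \eqref{eq:interp} gives
\[
Q_i^t\le G_i^t+\langle\be_i^t,\bd^t\rangle-\|\be_i^t-\bom_i^t\|^2 .
\]
Multiply this by $\lambda_i$, where $\lambda_i:=\gamma$ for $i\in\cK^t$ and $\lambda_i:=\lambda$ otherwise, and average over $i$. Every $i\in\cK^t$ used GD in round $t-1$, so it has $G_i^t=0$ and $\bom_i^t=0$. Using also $\lambda_i\ge\lambda$ and the Cauchy--Schwarz inequality, we get
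\[
\lambda Q^t\le\lambda G^t+\langle\bnu^t,\bd^t\rangle-\frac{\|\bnu^t-\lambda\bar\bom^t\|^2}{\frac1m\sum_i\lambda_i}.
\]
The denominator equals $a+(\gamma-a)(b-w+\theta m')/m\le1+\gamma q\le5/4$. This proves c).

\underline{Class (N).} Set $\ell^0\equiv f^*$ and
\[
\ell^{t+1}:=(1-\lambda/\gamma)\ell^t+(\lambda/\gamma)\big(f(\bx^t)+\langle\bar\bg^t,\cdot-\bx^t\rangle\big).
\]
By \eqref{eq:p} and \eqref{eq:o}, $\bp^{t+1}-\bo^{t+1}=(1-\lambda/\gamma)(\bp^t-\bo^t)+\lambda\bar\bg^t$, so the slopes are as claimed. Part a) follows from $0\le1-\lambda/\gamma\le a$. Applying \eqref{eq:interp} to $f-\ell^t$ gives
\[
Q^t\le G^t+\langle\bar\be^t+\bo^t/\gamma,\bd^t\rangle-\|\bar\be^t-\bar\bom^t\|^2 .
\]
This implies c), because $\bnu^t=\lambda\bar\be^t$ and $1/\lambda\ge4/5$.
\end{proof}

\begin{lemma}\label{lem:energy}
For every $t\ge1$,
\[
F^t+Q^t+\tfrac1\lambda\|\bp^t+\bnu^t\|^2+\tfrac1{4\gamma}\|\bd^t\|^2\le F^{t-1}+G^t+\big(\tfrac1\lambda-\tfrac1{2\gamma}\big)\|\bp^t\|^2+\tfrac1\gamma\|\bo^t\|^2 .
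\]
\end{lemma}

\begin{proof}
We omit the superscript $t$. By \eqref{eq:d},
\[
2\langle\bnu,\bd\rangle=\|\bp\|^2-\|\bp+\bnu\|^2+\|\bnu-\bar\bom\|^2-\|\bar\bom\|^2 .
\]
Inequality \eqref{eq:young} with $s=3/8$, together with $|1-\lambda|\le1/4$, gives $\|\bnu-\bar\bom\|^2\le\frac85\|\bnu-\lambda\bar\bom\|^2+\frac16\|\bar\bom\|^2$. Doubling Lemma~\ref{lem:model} c) therefore yields
\[
2Q+\tfrac1\lambda\|\bp+\bnu\|^2\le2G+\tfrac1\lambda\|\bp\|^2+\tfrac2\gamma\langle\bo,\bd\rangle-\tfrac23\|\bar\bom\|^2 .
\]
Since $\ell^t$ is affine with slope $(\bp-\bo)/\gamma$, and $\bp+\bd=-\bar\bom$, we also have
\[
F^t-Q=F^{t-1}-G+\tfrac1{2\gamma}\big(\|\bar\bom\|^2-\|\bp\|^2-\|\bd\|^2\big)-\tfrac1\gamma\langle\bo,\bd\rangle .
\]
Add the last two displays, and use $\frac1{2\gamma}\le\frac23$ and $\langle\bo,\bd\rangle\le\|\bo\|^2+\frac14\|\bd\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
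\begin{proof}
Let $t\ge1$. Let $\E_t$ denote expectation given the past and $\cK^t$, and also given $\cN^t$ under arbitrary selection. Under random selection, $\E_t\bze_N^t=0$. Put $M_t:=\max_i\|\be_i^t\|$ and
\[
Z^t:=\begin{cases}\gamma\|\bze_K^t+\bze_N^t\|^2,&\text{arbitrary selection},\\ \gamma\|\bze_K^t\|^2+\E_t\|\bze_N^t\|^2,&\text{random selection}.\end{cases}
\]

\underline{A Lyapunov inequality.} We claim that
\begin{align*}
\big(\tfrac1\lambda-\tfrac1{4\gamma}\big)\E_t\|\bp^{t+1}\|^2&\le\tfrac1\lambda\|\bp^t+\bnu^t\|^2+7Z^t,\\
\big(2+\tfrac2\gamma\big)\E_t\|\bo^{t+1}\|^2&\le2\|\bo^t\|^2+4Z^t,\\
\big(1+\tfrac1\gamma\big)\tfrac{M_t^2}{4\gamma^2}&\le\tfrac{M_{t-1}^2}{4\gamma^2}+\tfrac1{8\gamma}\|\bd^t\|^2 .
\end{align*}
The first line follows from \eqref{eq:p} and \eqref{eq:young} with $s=\lambda/(4\gamma)$, as $4/\lambda^2\le7$. The second is trivial in class (C). In class (N), \eqref{eq:o} and \eqref{eq:young} with $s=\lambda/\gamma$ give $\E_t\|\bo^{t+1}\|^2\le a\|\bo^t\|^2+\frac54Z^t$, and we multiply by $2/a$. For the third line, the identity $\be_i^t=\bom_i^t+\bg_i^t-\bg_i^{t-1}$ gives $M_t\le aM_{t-1}+\frac12\|\bd^t\|$. We then use \eqref{eq:young} with $s=1-a$ and the bound $1/(4a(1-a))\le\gamma/2$.

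Define the nonnegative quantities
\begin{align*}
V^t&:=F^{t-1}+G^t+\big(\tfrac1\lambda-\tfrac1{2\gamma}\big)\|\bp^t\|^2+\big(2+\tfrac1\gamma\big)\|\bo^t\|^2+\tfrac{M_{t-1}^2}{4\gamma^2},\\
W^t&:=Q^t+\|\bd^t\|^2+(M_t/\gamma)^2+\|\bp^{t+1}\|^2+\|\bo^{t+1}\|^2 .
\end{align*}
Add the three claimed inequalities to Lemma~\ref{lem:energy}. Since $Q^t\ge G^{t+1}+\frac a\gamma Q^t$ by Lemma~\ref{lem:model} a), we obtain
\begin{equation}\label{eq:lyap}
\E_t\Big[V^{t+1}+\frac{W^t}{8\gamma}\Big]\le V^t+11Z^t .
\end{equation}

\underline{Estimating $Z^t$.} Under arbitrary selection, $\|\bze_N^t\|\le\gamma wM_t/m$ and $w/m\le\chi^3$. Hence
\[
\gamma^2\|\bze_N^t\|^2\le(\gamma\chi)^6(M_t/\gamma)^2 .
\]
Under random selection, \eqref{eq:var}, the bound $\theta\le2w/m$ and Lemma~\ref{lem:model} b) give
\[
\gamma\E_t\|\bze_N^t\|^2\le\frac{2\gamma^3w}{m^2}\cdot\frac1m\sum_i\|\be_i^t\|^2\le\begin{cases}2(\gamma\chi)^3Q^t&\text{in class (C)},\\2(\gamma\chi)^5(M_t/\gamma)^2&\text{in class (N)}.\end{cases}
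\]
In class (N), we have $(b-w)/m\le\chi^2$, and each $i\in\cK^t$ has $\be_i^t=\bg_i^t-\bg_i^{t-1}$. Hence
\[
\gamma^2\|\bze_K^t\|^2\le\tfrac14(\gamma\chi)^4\|\bd^t\|^2 .
\]
In all four cases, $\gamma Z^t\le2(\gamma\chi)^3W^t\le W^t/256$. So \eqref{eq:lyap} implies
\begin{equation}\label{eq:lyap2}
\E_t\Big[V^{t+1}+\frac{W^t}{16\gamma}\Big]\le V^t .
\end{equation}

\underline{Estimating $V^{t+1}$.} Let $\bx^*$ be the projection of $\bx^t$ onto $X^*$. Then $\|\bx^t-\bx^*\|^2\le4\kappa F^t$ and $\ell^{t+1}(\bx^*)\le f^*$. Therefore
\[
F^t\le G^{t+1}+\tfrac1\gamma\|\bp^{t+1}-\bo^{t+1}\|\sqrt{4\kappa F^t}\le Q^t+\tfrac12F^t+\tfrac{2\kappa}{\gamma^2}\|\bp^{t+1}-\bo^{t+1}\|^2 .
\]
It follows that $F^t\le2Q^t+\frac{8\kappa}{\gamma^2}(\|\bp^{t+1}\|^2+\|\bo^{t+1}\|^2)$, and so $V^{t+1}\le(3+8\kappa/\gamma^2)W^t$. Because $16\gamma(3+8\kappa/\gamma^2)=N$, inequality \eqref{eq:lyap2} gives
\[
(1+1/N)\,\E_tV^{t+1}\le V^t .
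\]

Finally, $F^t\le V^{t+1}$. At the start, $F^0,G^1\le Q^0$ and $\|\bp^1\|,\|\bo^1\|\le\gamma M_0$, so $V^1\le2Q^0+4\gamma^2M_0^2$. This bound equals $R$ when $r=1/2$, and rescaling gives the general case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Normalize $r=1$, so that $\gamma=\Gamma$ and $\mu=1/\kappa$. We use $n=1$, $x^0=1$ and $f_i(x)=\beta_ix^2/2$, where $|\beta_i|\le1$ and $\bar\beta\ge1/\kappa$. Fix a tuning. We may assume $\rho<1$ for each problem and rule constructed below, since otherwise $T=\infty$.

A client with $\beta_i=0$ has $v_i^t=e_i^t=0$ and contributes nothing to \eqref{eq:round}. Call the other clients \emph{active}, and write $v_i^t=\beta_iy_i^t$ for them. Then $y_i^0=0$ and
\begin{equation}\label{eq:scalar}
x^{t+1}=x^t-\frac\gamma m\sum_i\beta_i\big(y_i^t+c_i^t(x^t-y_i^t)\big),\qquad y_i^{t+1}=y_i^t+\delta_i^t(x^t-y_i^t).
\end{equation}
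In each of our problems, all active clients have the same $|\beta_i|$ and hence the same $H_i$. So $(c_i^t,\delta_i^t)$ equals $(1,1)$ in the GD branch and a common pair $(c,\delta)$ in the ADMM branch. By Lemma~\ref{lem:round}, $0<\delta\le1$ and $\delta\le c\le2\delta$. Put
\[
\hat c:=\theta+(1-\theta)c,\qquad\hat\delta:=\theta+(1-\theta)\delta,\qquad\text{so that}\quad\hat\delta\le\hat c\le2\hat\delta .
\]
Outside Step 2, the active clients have $|\beta_i|=1$, so the pair $(c,\delta)$ is the same in all other steps.

\underline{Step 1: a bound on the step.} We show that
\begin{equation}\label{eq:step}
\max\{q,\delta,\hat\delta\}\le D:=q+(1-q)\delta<8/\gamma .
\end{equation}
The first inequality holds because $\theta\le q$. For the second, take all $\beta_i=1$ and any selection rule. The average of the $\delta_i^t$ is $D$, so $\frac1m\sum_i|y_i^t|\le D\sum_{k<t}|x^k|$. The average of the $c_i^t$ is at least $D$, and $|1-c_i^t|\le1$. Hence
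\[
|x^{t+1}|\ge(\gamma D-1)|x^t|-\gamma D\sum_{k<t}|x^k| .
\]
If $\gamma D\ge8$, induction gives $\sum_{k<t}|x^k|\le|x^t|/2$ and $|x^{t+1}|\ge3|x^t|$. This contradicts $\rho<1$.

\underline{Step 2: mean dynamics and part i).} The \emph{static rule} keeps $\cK^t$ constant, and under arbitrary selection it also keeps $\cN^t$ constant. Call the clients in these constant sets \emph{permanent} and the others \emph{free}. A free client uses GD with probability $\theta$, independently of the past.

Let $\beta>0$. Give curvature $-\beta$ to $s_0\ge0$ permanent clients, curvature $\beta$ to $s_1>s_0$ free clients, and curvature zero to the rest. Put $\tau_k:=\gamma\beta s_k/m$ for $k=0,1$. Taking expectations in \eqref{eq:scalar} gives, for large $|z|$,
\[
\sum_{t\ge0}\E x^t\,z^{-t}=\frac{z(z-1+\hat\delta)}{P(z)},\qquad P(z):=(z-1)^2+(\hat\delta-\tau_0+\tau_1\hat c)(z-1)+(\tau_1-\tau_0)\hat\delta .
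\]
If $\hat c\ne1$, then $P(1-\hat\delta)=\tau_1(1-\hat c)\hat\delta\ne0$, so every nonzero root of $P$ is a pole. As $\E(x^t)^2\ge(\E x^t)^2$, we get
\begin{equation}\label{eq:roots}
\rho\ge\max\{|z|^2:P(z)=0\}\ge|P(0)|\qquad(\hat c\ne1).
\end{equation}

Now let $\kappa\ge2$. Either the permanent clients or the free clients number at least $m/2$. Give the clients of that group a common curvature such that $\bar\beta=1/\kappa$, give zero to the others, and put $\tau:=\gamma/\kappa$.

If the group is permanent, or if $\hat c=1$, then $\E x^t=(1-\tau)^t$. Otherwise $\tau_0=0$ and $\tau_1=\tau$. The two values of $z-1$ at the roots of $P$ have product $\tau\hat\delta$, and their sum has modulus at least $\hat\delta$. So one root satisfies $|z-1|\le2\tau$. In every case $\rho\ge1-4\tau$, which proves i). Together with \eqref{eq:step}, it gives $T\gtrsim q\kappa$.

\underline{Step 3: the term $\sqrt\kappa$.} Since $\chi\le3$, part ii) holds whenever $T\gtrsim\kappa$. By i) and $T\ge1$, we may thus assume $\gamma,\kappa\ge1000$. Then \eqref{eq:step} gives $1/m\le q<8/\gamma$ and $c,\hat c<1/2$. Let
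\[
j:=\big\lceil m\max\{\gamma^{-2},\kappa^{-1}\}\big\rceil,\qquad\text{so that}\quad j/m\le9/\gamma+1/\kappa .
\]
For $\beta=1$ and $s_1=s_0+j$, relations \eqref{eq:roots} and \eqref{eq:step} yield
\begin{equation}\label{eq:det}
\rho\ge P(0)\ge1+\tau_0-\hat\delta(1+\tau_0+\tau_1)\ge1+(\gamma-16)\frac{s_0}m-\frac8\gamma-\frac{8j}m .
\end{equation}
Taking $s_0=0$ shows that $T\gtrsim\min\{\gamma,\kappa\}$. We may therefore also assume $\gamma\le\kappa$. Then $j/m\le10/\gamma$, and with i) we have
\[
T\gtrsim\psi\kappa\ge\sqrt\kappa,\qquad\psi:=\max\{1/\gamma,\gamma/\kappa\}.
\]
It remains to prove $\chi\lesssim\psi$. We already know that $q\lesssim\psi$.

\underline{Step 4: permanent concave clients.} In class (N), take $s_0=b-w$ in \eqref{eq:det}. There are enough free clients, since $s_1/m\le18/\gamma$. The condition $\rho<1$ gives $(\gamma-16)(b-w)/m<88/\gamma$. Hence
\begin{equation}\label{eq:half}
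\big((b-w)/m\big)^{1/2}\lesssim\psi\qquad\text{in class (N)}.
\end{equation}
If $w=0$, the proof is complete. From now on $w\ge1$.

\underline{Step 5: arbitrary turnover.} We prove $w/m\lesssim\psi^3$ using convex losses. Suppose that $w/m\ge C\psi^3$ for a large absolute constant $C$, and put $\Omega:=\sqrt{\gamma w/m}$. Since $\psi^3\ge\max\{\gamma^{-3},\gamma/\kappa^2\}$, we have
\[
\Omega^2<8,\qquad\gamma\Omega\ge\sqrt C,\qquad\Omega/\gamma\ge\sqrt C/\kappa .
\]
Let
\[
L:=\lceil1/(4\Omega)\rceil,\qquad\tau:=L\Omega^2\ge\Omega/4,\qquad J:=L-1+\lceil8/\tau\rceil .
\]
If $L\ge2$, then $(L-1)\tau\le2(L-1)^2\Omega^2<1/8$. So in all cases $(L-1)\tau<1/8$, $\tau<8$ and $J\tau<17$.

Give curvature one to $L$ disjoint blocks of $w$ clients, and zero to the rest. Then $\bar\beta=\tau/\gamma\in[1/\kappa,8/\gamma]$ for $C\ge16$. The problem is thus in class (C) and has at least $b$ inactive clients. Keep $b-w$ of these in $\cK^t$ forever.

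The rule has period $J$. In the first $L$ rounds of a period, $\cN^t$ runs through the $L$ blocks. In the other rounds, it consists of inactive clients. By \eqref{eq:scalar}, $x^{t+1}-x^t$ is $-\tau$ times the mean, over the active clients, of the convex combinations
\[
u_i^t:=y_i^t+c_i^t(x^t-y_i^t).
\]

Consider a period that starts with $x\ne0$ and $|y_i|\le|x|$ for all active $i$, as the first period does. Number its rounds from zero and scale so that $x^0=1$. The quantity $\max\{|x^t|,\max_i|y_i^t|\}$ grows by a factor of at most $1+\tau$ per round. It therefore stays below $B:=e^{17}$ during the period. Moreover,
\[
|x^t-1|\le\tfrac18e^{1/8}<\tfrac14\qquad(t\le L-1).
\]
So each active $y_i$ is overwritten, in one of the first $L$ rounds, by a number within $1/4$ of one. In every later round of the period, $y_i$ moves by at most $2\delta B$, and $|u_i-y_i|\le4\delta B$. Consequently,
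\[
|u_i^t-1|\le\tfrac14+6\delta JB\quad(L-1\le t<J),\qquad|y_i^J-1|\le\tfrac14+6\delta JB .
\]
Now $\delta J\le(8/\gamma)(17/\tau)\le544/\sqrt C$. For large $C$, both bounds are at most $1/2$. Then
\[
x^J\le\tfrac54-\tfrac\tau2\lceil8/\tau\rceil<-2,\qquad|y_i^J|\le\tfrac32 .
\]
The starting condition therefore holds again, and $|x|$ at least doubles in each period. This contradicts $\rho<1$.

Hence $(w/m)^{1/3}\lesssim\psi$, which settles class (C) under arbitrary selection. Class (N) follows from \eqref{eq:half} and $\sqrt{b/m}\le\sqrt{(b-w)/m}+(w/m)^{1/3}$.

\underline{Step 6: random turnover.} We use a mean-square small-gain argument in the spirit of \cite{luskelton}. Take the static rule with $s\le m'/2$ active clients, all free, such that $\beta_i=\pm1$ and $\sum_i\beta_i=j$. We claim that
\begin{equation}\label{eq:gain}
\gamma^3\theta s\lesssim mj .
\end{equation}

For a random sequence, write $\|u\|_*^2:=\sum_{t\ge0}\E(u^t)^2$. Put $\tau:=\gamma j/m\le10$ and, with sums over the active clients,
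\[
\xi_i^t:=1_{i\in\cN^t}-\theta,\qquad h_i^t:=x^t-y_i^t,\qquad y^t:=\frac1j\sum_i\beta_iy_i^t,\qquad\eta^t:=\frac\gamma m\sum_i\beta_i\xi_i^th_i^t .
\]
The $\eta^t$ are martingale differences. Since $c_i^t=\hat c+(1-c)\xi_i^t$ and $\delta_i^t=\hat\delta+(1-\delta)\xi_i^t$, recursion \eqref{eq:scalar} becomes
\begin{equation}\label{eq:noise}
\begin{aligned}
x^{t+1}&=x^t-\tau\big(y^t+\hat c(x^t-y^t)\big)-(1-c)\eta^t,\\
y^{t+1}&=y^t+\hat\delta(x^t-y^t)+(1-\delta)\eta^t/\tau .
\end{aligned}
\end{equation}
Define $h^0:=1$ and $h^{t+1}:=(1-\hat\delta)h^t+x^{t+1}-x^t$. As $\rho<1$ and $0<\hat\delta\le1$, we have $1\le\|h\|_*<\infty$.

We first bound $\eta$ from below in terms of $h$. The difference $h_i-h$ starts at zero and satisfies
\[
h_i^{t+1}-h^{t+1}=(1-\hat\delta)(h_i^t-h^t)-(1-\delta)\xi_i^th_i^t .
\]
Given the past, $\xi_i^t$ has mean zero and variance at most $\theta\le1-(1-\hat\delta)^2$. So $\|h_i-h\|_*\le\|h_i\|_*$, and hence $\|h_i\|_*\ge\|h\|_*/2$. Now apply \eqref{eq:var} to the numbers $\beta_ih_i^t$, extended by zero to the inactive free clients. At most $m'/2$ of them are nonzero, and $(m'-w)/(m'-1)\ge1/2$. Therefore
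\begin{equation}\label{eq:eta}
\|\eta\|_*^2\ge\frac{\gamma^2\theta}{4m^2}\sum_{i\ \rm active}\|h_i\|_*^2\ge\frac{\gamma^2\theta s}{16m^2}\|h\|_*^2 .
\end{equation}

Next we bound $h$ from below in terms of $\eta$. Solving \eqref{eq:noise} and using $(1-\hat c)(1-\delta)=(1-c)(1-\hat\delta)$, we find
\[
h^t=\E h^t+\sum_{k<t}\phi_{t-k}\eta^k,\qquad\Phi(z):=\sum_{k\ge1}\phi_kz^{-k}=-\frac{(1-c)\,z\,(z-1)}{(z-1+\hat\delta)P(z)} .
\]
Here $P$ is the polynomial of Step 2 with $\tau_0=0$ and $\tau_1=\tau$. By \eqref{eq:roots}, its roots lie in the open unit disc. Orthogonality of the martingale differences gives
\begin{equation}\label{eq:h}
\|h\|_*^2\ge\|\eta\|_*^2\sum_k\phi_k^2 .
\end{equation}

On the unit circle, put $u:=|z-1|$, so that $(z-1)^2=-zu^2$. With $u_0:=(\tau\hat\delta)^{1/2}\le\sqrt{8j/m}<1$, we have
\[
P(z)=z(u_0^2-u^2)+\big(\hat\delta+\tau(\hat c-\hat\delta)\big)(z-1),\qquad0\le\hat\delta+\tau(\hat c-\hat\delta)\le88/\gamma .
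\]
The points with $u_0+1/\gamma\le u\le u_0+2/\gamma$ contain an arc of length at least $1/\gamma$. On that arc,
\[
|P(z)|\le92u/\gamma,\qquad|z-1+\hat\delta|\le9u,\qquad u\le5\sqrt{j/m},
\]
where the last bound uses $j/m\ge\gamma^{-2}$. So $|\Phi(z)|^2\gtrsim\gamma^2m/j$ on the arc, and Parseval's identity gives $\sum_k\phi_k^2\gtrsim\gamma m/j$. Combining this with \eqref{eq:eta} and \eqref{eq:h}, and dividing by $\|h\|_*^2$, proves \eqref{eq:gain}.

In class (C), take $s=j$, so that all active $\beta_i$ equal one. Since $\theta\ge w/m$, \eqref{eq:gain} gives $w/m^2\lesssim\gamma^{-3}\le\psi^3$, as required.

In class (N), take $s\in[m/4,m'/2]$ with the parity of $j$. This is possible because $m>125$, $m'\ge0.99m$ and $j\le0.01m$. Then \eqref{eq:gain} gives
\[
\frac w{m^2}\lesssim\gamma^{-3}\frac jm\le\gamma^{-3}\Big(\psi^2+\frac1m\Big).
\]
If $1/m\le\psi^2$, this yields $w/m^2\lesssim\psi^5$. Otherwise it yields $w/m\lesssim\gamma^{-3}$, and then $w/m^2\le(w/m)^2\lesssim\gamma^{-6}\le\psi^5$. Together with \eqref{eq:half}, this proves $\chi\lesssim\psi$ in the last remaining case.
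\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $k_0=1$ and $H_i=2rI$.

If $\chi\le1/32$, apply Theorem~\ref{thm:upper} with $\Gamma=\min\{2\sqrt\kappa,1/(16\chi)\}\ge2$. It gives
\[
T\le1+N\le1+224\sqrt\kappa+1024\chi\kappa .
\]

If $\chi>1/32$, take $\sigma=2r/m$. Then $A_i=I/2$ and $C_i^t=I$ for every client, so \eqref{eq:round} is GD on $f$ with step $1/(2r)$, whatever the selection. Each round decreases $f$ by at least $\frac3{8r}\|\nabla f(\bx^t)\|^2$. Assumption~\ref{ass:qg} gives $\|\nabla f\|^2\ge\frac\mu2(f-f^*)$. Hence $T\le16\kappa/3\lesssim\chi\kappa$.
\end{proof}

\end{document}
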